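\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[comma,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cpca}{\mathrm{cpca}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{A Short Proof of the Error Bound for HOPE\\ in the CP Factor Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CP factor model represents a tensor time series by a few rank-one patterns, each driven by a scalar latent process. Han, Yang, Zhang and Chen proposed the high-order projection estimator (HOPE) for its loading vectors, and showed that it attains the rate available when the ideal projections are known. We give a short proof of their theorem. The noise is bounded once, uniformly over rank-one tensors, after which each update is a perturbation of a rank-one matrix. No comparison of estimated and ideal projections is needed. The conditions, error rate and probability bound are those of the original theorem. Two details of its printed wording need correction, as we show by example: the constants depend on more than the tensor order, and for matrix time series the iteration count has an extra term.
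\end{abstract}

\section{Introduction}\label{sec:intro}

Trade flows, traffic counts and image sequences are examples of arrays recorded over time. Factor models reduce the dimension of such data, and for tensors they may be built on the Tucker decomposition \citep{chen2022,han2024iter} or on the CP decomposition. \citet{hyzc}, referred to below as HYZC, studied the CP version
\begin{equation}\label{model}
\cX_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\cE_t,\qquad t=1,\dots,T,
\end{equation}
with $K\ge2$, weights $w_i>0$, unit loading vectors $a_{ik}\in\R^{d_k}$, latent factors $f_{it}$ and white noise $\cE_t$. Their estimator HOPE starts from a composite principal component analysis (cPCA) and refines it by iterative simultaneous orthogonalization (ISO). Their main result, Theorem 2, gives an error rate that depends on $\max_kd_k$ instead of $\prod_kd_k$.

Several related methods have been analyzed. \citet{hanzhang} treat the same two steps for covariance tensors and general noisy CP tensors, and \citet{singh} prove superlinear local convergence of pseudo-inverse updates for exact CP decompositions. \citet{chy} develop inference from the contemporaneous covariance. \citet{chang} observe that correlation between factors harms ISO, and propose a different iteration.

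The proof in HYZC expands the noise around the ideal projections. This requires a perturbation bound for pseudo-inverses and leads to eight error terms, five of which are bounded both at the ideal projections and uniformly. Our observation is that the expansion can be omitted. A bound that is uniform over rank-one tensors involves the dimension $\sum_kd_k\le K\max_kd_k$, so it already has the order claimed in the theorem. We also write the sample autocovariance as one quadratic form with zero diagonal. The scalar Hanson--Wright inequality then replaces the splitting of time into blocks, Gaussian comparison, and bounds for products of Gaussian matrices. Finally, a single residual bound for eigenvectors handles both stages of cPCA and every ISO update.

We keep two ingredients of HYZC: the observation that an unwanted factor enters an update through a product of $K-1$ small numbers, and the use of \citet{mpr} for the factor process. Measuring noise by its supremum over rank-one tensors is familiar from tensor power methods \citep{agj}, and the covering argument is the standard one, as in \citet{ts}.

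Section \ref{sec:model} puts the model in matrix form, Section \ref{sec:est} recalls the estimators, and Section \ref{sec:theory} states the results. Section \ref{sec:disc} concludes. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:ex}, on which they do not depend, contains the two counterexamples.

\subsection{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, $e_i$ for a standard basis vector, and $\mat_k$ for the mode-$k$ unfolding of a tensor or of its vectorization. Eigenvalues are listed in decreasing order. For unit vectors,
\[
\dist(u,v)=\|uu^\top-vv^\top\|=\sqrt{1-(u^\top v)^2}\le 1 .
\]
If signs are chosen so that $u^\top v\ge0$, then $x=\|u-v\|$ satisfies
\begin{equation}\label{chord}
\dist(u,v)=x\sqrt{1-x^2/4}\ge x/\sqrt2 .
\end{equation}
The relations $a\lesssim b$ and $a=O(b)$ mean that $a$ is at most a constant times $b$ in size.

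\section{The CP factor model in matrix form}\label{sec:model}

Let $d=\prod_kd_k$, $a_i=\vect(a_{i1}\otimes\cdots\otimes a_{iK})$, $A=(a_1,\dots,a_r)$, $A_k=(a_{1k},\dots,a_{rk})$ and $W=\diag(w_i)$. Departure from orthogonality is measured by
\[
\delta=\|A^\top A-I_r\|,\qquad \delta_{\max}=\max_k\|A_k^\top A_k-I_r\|.
\]
Let $X$, $E$ and $F$ be the matrices whose $t$-th rows are $T^{-1/2}$ times $\vect(\cX_t)^\top$, $\vect(\cE_t)^\top$ and $f_t^\top=(f_{1t},\dots,f_{rt})$. Then \eqref{model} becomes
\[
X=FWA^\top+E .
\]
Fix a lag $1\le h\le T/4$ and define $L\in\R^{T\times T}$ by $L_{st}=\frac{T}{2(T-h)}\mathbf 1\{|s-t|=h\}$. This matrix is symmetric, has zero diagonal, and satisfies $\|L\|\le4/3$. The symmetrized lag-$h$ sample autocovariances of $\vect(\cX_t)$ and $f_t$ are $X^\top LX$ and $\Theta=F^\top LF$. We put $\lambda_i=w_i^2\,\E f_{i,t-h}f_{it}$ and $\Lambda=\diag(\lambda_i)$.

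\section{Estimation procedures}\label{sec:est}

In this notation the two algorithms of HYZC read as follows.

\medskip\noindent\textbf{Algorithm 1 (cPCA).}
Compute the top $r$ eigenvectors $\widehat u_1,\dots,\widehat u_r$ of $X^\top LX$. The $i$-th column $\widehat a_{ik}^{\cpca}$ of $\widehat A_k^{\cpca}$ is the top left singular vector of $\mat_k(\widehat u_i)$.

\medskip\noindent\textbf{Algorithm 2 (ISO).}
Start from matrices $\widehat A_k^{(0)}$ with unit columns. An iteration updates the modes $k=1,\dots,K$ in turn, always using the latest estimates $\widehat A_\ell$ of the other modes. Let $\widehat b_{i\ell}$ be the $i$-th column of $\widehat A_\ell(\widehat A_\ell^\top\widehat A_\ell)^{-1}$, and define $G\in\R^{d\times d_k}$ by
\begin{equation}\label{G}
Gu=\vect\big(\widehat b_{i1}\otimes\cdots\otimes\widehat b_{i,k-1}\otimes u\otimes\widehat b_{i,k+1}\otimes\cdots\otimes\widehat b_{iK}\big).
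\end{equation}
The new $\widehat a_{ik}$ is the top eigenvector of $G^\top X^\top LXG$. The result of $m$ iterations is $\widehat A_k^{(m)}$.

\medskip
HOPE is ISO started from cPCA. The \emph{error} of an estimate $\widehat A_k$ means $\max_i\dist(\widehat a_{ik},a_{ik})$.

\section{Theoretical Properties}\label{sec:theory}

Throughout, we work under the hypotheses of Theorem 2 of HYZC: $\delta_{\max}<1$, $r=O(T)$, and the three assumptions below. Note that $\delta_{\max}<1$ gives $r\le d_k$ and $\|A_k\|\le\sqrt2$ for all $k$.

\begin{assumption}\label{as:noise}
Given the factor process, the $\cE_t$ are independent centered Gaussian tensors, and $u^\top\vect(\cE_t)$ has variance at most $\sigma^2\|u\|^2$ for every $u\in\R^d$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:factor}
The process $f_t$ is stationary, with $\E f_{it}^2=1$ and $\E f_{i,t-h}f_{jt}=0$ for $i\ne j$. Its strong mixing coefficient at lag $m$ is at most $\exp(-c_0m^{\gamma_1})$, and $\P(|v^\top f_t|\ge x)\le c_1\exp(-c_2x^{\gamma_2})$ for all unit $v$. Here $c_0,c_1,c_2>0$, $0<\gamma_1\le1$ and $0<\gamma_2\le2$.
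\end{assumption}

\begin{assumption}\label{as:gap}
The lag $h$ is fixed and $\lambda_1>\cdots>\lambda_r>0$.
\end{assumption}

Set $\lambda_j=0$ for $j>r$, $\lambda_*=\min_{i\le r}(\lambda_i-\lambda_{i+1})$, $\kappa=\lambda_1/\lambda_r$ and $1/\gamma=1/\gamma_1+2/\gamma_2$. Let $\beta=\max_iw_i^2/\lambda_i\ge1$, the reciprocal of the smallest $\E f_{i,t-h}f_{it}$. Unless stated otherwise, constants depend only on $K$, $h$, an upper bound for $\beta$, and the constants in Assumption \ref{as:factor} and in $r=O(T)$. One such constant is denoted by $T_0$. The rates are
\begin{gather*}
\eta=\sqrt{\frac{r+\log T}{T}}+\frac{(r+\log T)^{1/\gamma}}{T},\qquad
R=\Big(\frac{\sigma^2}{\lambda_r}+\frac{\sigma}{\sqrt{\lambda_r}}\Big)\sqrt{\frac{\max_kd_k}{T}},\\
R^{(0)}=w_{\max}^2\eta+(\sigma^2+\sigma w_{\max})\sqrt{\frac dT},\qquad
\psi_{\cpca}=\frac{\lambda_1\delta+R^{(0)}}{\lambda_*},
\end{gather*}
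where $w_{\max}=\max_iw_i$. The quantity $R$ is the ideal rate $R^{(\mathrm{ideal})}$ of HYZC. All results below hold on one event $\Omega$, which does not depend on the initialization and satisfies
\begin{equation}\label{prob}
\P(\Omega)\ge1-(Tr)^{-1}-\textstyle\sum_ke^{-d_k}.
\end{equation}

We begin with the bound for cPCA, in the form needed for HOPE.

\begin{theorem}\label{thm:cpca}
On $\Omega$, each $\widehat A_k^{\cpca}$ has error at most $C_2\psi_{\cpca}$, for a constant $C_2$.
\end{theorem}

The next result describes a single update.

\begin{proposition}\label{prop:step}
Let $T\ge T_0$ and $0<\nu\le1$. On $\Omega$, if every $\widehat A_\ell$ with $\ell\ne k$ has error at most $\psi$ and $\sigma_{\min}(\widehat A_\ell)\ge\nu$, then the updated $\widehat A_k$ has error at most
\[
\Phi(\psi)=C_0\max\big\{\kappa\psi^{2K-2},\ \sqrt\kappa\,\eta\,\psi^{K-1},\ R\big\},
\]
where the constant $C_0$ also depends on $\nu$.
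\end{proposition}

Iterating $\Phi$ gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose that, for a sufficiently large constant $C_1$,
\begin{gather}
\alpha:=\sqrt{1-\delta_{\max}}-(\sqrt r+1)\psi_0/\sqrt{1-1/(4r)}>0,\label{condA}\\
C_1\kappa\psi_0^{2K-3}+C_1\sqrt\kappa\,\eta\,\psi_0^{K-2}<1,\label{condB}
\end{gather}
and that one of the following holds.
\begin{itemize}
\item[(i)] ISO is started from cPCA, and $\psi_0=\psi_{\cpca}$.
\item[(ii)] ISO is started from any estimates with error at most $\psi_0$, where $\psi_0\ge C_0R$ and $T\ge T_0$.
\end{itemize}
Then on $\Omega$,
\begin{equation}\label{goal}
\max_{i,k}\big\|\widehat a_{ik}^{(m)}\widehat a_{ik}^{(m)\top}-a_{ik}a_{ik}^\top\big\|\le C_0R\qquad\text{for all }m\ge M_1+M_2 .
\end{equation}
Here $M_1=\lceil\log_2\log_2(2\psi_0/R)\rceil$, and $M_2=0$ if $K\ge3$. If $K=2$, then $M_2=\lceil\log(\psi_0/R)/\log(1/q)\rceil$ with $q=C_0\sqrt\kappa\,\eta\le1/4$. The constants $C_0,C_1$ also depend on $\delta_{\max}$ in case (i), and on $\alpha$ in case (ii).
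\end{theorem}

Case (i) is Theorem 2 of HYZC, subject to the two remarks below. Case (ii) covers other warm starts, which may depend on the data. If $\psi_0<C_0R$ there, the starting point already has the accuracy in \eqref{goal}.

\begin{rmk}[{\bf The constants}]\label{rmk:const}
HYZC state that $C_0$ and $C_1$ depend on $K$ only. Their proof treats $w_i^2/\lambda_i$ as bounded and ends with a constant depending on $\alpha$ and $K$, so it has the dependence that we make explicit. Appendix \ref{app:ex} shows that $C_0$ must depend on both $\beta$ and $\delta_{\max}$.
\end{rmk}

\begin{rmk}[{\bf The number of iterations}]\label{rmk:iter}
HYZC state the count $O(\log\log(\psi_0/R))$ for all $K$. Theorem \ref{thm:main} gives this count for $K\ge3$. It also gives it for HOPE with $K=2$ whenever $R\ge\eta^c$ for a fixed $c$. Indeed, $\kappa\eta\le\psi_0<1/C_1$ implies $q\le\sqrt\eta$, and then $M_2\le2c+1$. Without a restriction on $R$, the double-logarithmic count is false for $K=2$. The middle term of $\Phi$ is then linear, and Appendix \ref{app:ex} shows that the convergence can really be linear.
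\end{rmk}

\section{Discussion}\label{sec:disc}

The proof uses two properties of the estimated vectors $\widehat b_{i\ell}$: they are bounded, and they are dual to the current loading estimates. Their distance from the ideal vectors never enters. This is possible because \eqref{goal} concerns the worst mode. For a separate rate in each mode, or for a limiting distribution, an expansion like that of HYZC remains the natural tool.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of main theorems}

We use two published scalar inequalities, each valid for all $s\ge1$.

\begin{itemize}
\item[(B)] \citep[Theorem 1 and Remarks 1--3]{mpr}. Let $Y_t$ be centered, with strong mixing coefficients at most $\exp(-cm^{\gamma_1})$ and $\P(|Y_t|>x)\le\exp(1-(x/b)^{\gamma'})$, where $1/\gamma=1/\gamma_1+1/\gamma'>1$. For $n\ge4$, we have $|\sum_{t\le n}Y_t|\le C(\sqrt{ns}+s^{1/\gamma})$ except with probability $(n+2)e^{-s}$. Here $C$ depends only on $b,c,\gamma_1,\gamma'$.
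\item[(HW)] \citep[Theorem 1.1]{rv}. Let $y\in\R^T$ have independent centered Gaussian entries of variance at most $v$, and let $Q$ be a fixed matrix. Then $|y^\top Qy-\E y^\top Qy|\le Cv\|Q\|(\sqrt{Ts}+s)$ except with probability $2e^{-s}$. Here $C$ is absolute.
\end{itemize}

The first lemma defines $\Omega$. Everything after it is deterministic. Write $\eps_p=\sigma\sqrt{p/T}$. For $T<T_0$ we take $\Omega$ to be the whole sample space.

\begin{lemma}\label{lem:event}
For $T\ge T_0$ there is an event $\Omega$ satisfying \eqref{prob} on which
\begin{equation}\label{factor}
\|\Theta-\E\Theta\|\lesssim\eta,\qquad\|F\|^2\lesssim1+\eta,\qquad\min_i\Theta_{ii}\ge\frac1{2\beta},\qquad\max_i\|Fe_i\|^2\le2,
\end{equation}
and, with $V=WA^\top G$,
\begin{equation}\label{noise}
\|G^\top X^\top LXG-V^\top\Theta V\|\lesssim\eps_p\|G\|\,\|FV\|+(\sigma\eps_p+\eps_p^2)\|G\|^2 .
\end{equation}
The last bound holds with $p=\sum_kd_k$ for all $G$ of the form \eqref{G}, whatever the vectors $\widehat b_{i\ell}$, and with $p=d$ for $G=I_d$.
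\end{lemma}

\begin{proof}
Consider an $m$-linear form on Euclidean spaces of total dimension $n$. Its largest absolute value over unit vectors is at most twice that over a product of $1/(2m)$-nets of the unit spheres, as is seen by replacing the arguments one at a time. This product can be chosen with at most $(1+4m)^n$ points.

For unit $u,v$ and $j\in\{0,h\}$, the centered version of $(u^\top f_{t-j})(v^\top f_t)$ satisfies (B) with $\gamma'=\gamma_2/2$, since $h$ is fixed. Its time average is therefore $O(\sqrt{s/T}+s^{1/\gamma}/T)$ except with probability $(T+2)e^{-s}$. Take $s=C(r+\log T)$ with $C$ large, and a union bound over the $9^{2r}$ net points. This gives $\|\Theta-\E\Theta\|+\|F^\top F-\E F^\top F\|\lesssim\eta$, and $\|\E F^\top F\|\lesssim1$ by the tail assumption. Next take $u=v=e_i$ and $s=4\log(Tr)$. The deviation bound tends to zero because $r=O(T)$, while $\E\Theta_{ii}\ge1/\beta$ and $\E\|Fe_i\|^2=1$. Thus \eqref{factor} holds for $T\ge T_0$, except with probability $(Tr)^{-1}$.

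Now condition on the factors. Fix unit vectors $x,x'\in\R^d$ and a unit vector $y$ in the range of $F$. The entries of $Ex$ are independent centered Gaussian variables of variance at most $\sigma^2/T$. Hence, except with probability $6e^{-s}$,
\begin{equation}\label{forms}
|y^\top LEx|\lesssim\eps_s,\qquad|(Ex)^\top LEx'|\lesssim\sigma\eps_s+\eps_s^2 .
\end{equation}
The first bound is a Gaussian tail bound. The second follows by polarization from (HW) applied to $E(x\pm x')$; the means vanish because $L$ has zero diagonal.

Restrict $x,x'$ to vectorized tensor products of unit vectors. Both expressions are then multilinear forms with at most $2K$ arguments and total dimension at most $2p$, where $p=\sum_kd_k\ge r$. With $s=Cp$, the net bound makes \eqref{forms} uniform in these arguments, except with probability $e^{-p}$. Viewed as bilinear forms, they are likewise bounded over all unit $x,x'$ with $s=Cd$, except with probability $e^{-d}$. These two probabilities sum to at most $\sum_ke^{-d_k}$. Since $XG=FV+EG$, expanding $(XG)^\top L(XG)$ gives \eqref{noise}.
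\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cpca}]
Errors never exceed one, so we may assume that $\psi_{\cpca}$ is below a small constant. As $\lambda_*\le\lambda_1\le w_{\max}^2$, the numbers $\delta$, $\eta$, $T^{-1/2}$ and $\eps_d/w_{\max}$ are then small too. Since $W(\E\Theta)W=\Lambda$, Lemma \ref{lem:event} with $G=I_d$ gives
\[
X^\top LX=A\Lambda A^\top+\Psi,\qquad\|\Psi\|\lesssim w_{\max}^2\eta+w_{\max}\eps_d+\sigma\eps_d=R^{(0)} .
\]
Thus $\Delta=\lambda_1\delta+\|\Psi\|\lesssim\lambda_*\psi_{\cpca}$, and we may assume $\Delta\le\lambda_*/2$. The nonzero eigenvalues of $A\Lambda A^\top$ are those of $\Lambda^{1/2}A^\top A\Lambda^{1/2}$, which is within $\lambda_1\delta$ of $\Lambda$. By Weyl's inequality, the eigenvalues $\mu_j$ of $X^\top LX$ satisfy $|\mu_j-\lambda_j|\le\Delta$. So $|\mu_j-\lambda_i|\ge\lambda_*/2$ for $i\le r$ and $j\ne i$. Also,
\[
\|(X^\top LX-\lambda_iI_d)a_i\|=\|A\Lambda(A^\top A-I_r)e_i+\Psi a_i\|\le\sqrt2\Delta .
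\]
Lemma \ref{lem:eig}(i) and \eqref{chord} give $\|\widehat u_i-a_i\|\le4\Delta/\lambda_*$ for a suitable sign. The matrices $U_i=\mat_k(\widehat u_i)$ and $\mat_k(a_i)$ have norm at most one, so $\|U_iU_i^\top-a_{ik}a_{ik}^\top\|\le8\Delta/\lambda_*$. Lemma \ref{lem:eig}(ii) finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:step}]
Put $z=\sqrt\kappa\,\psi^{K-1}$. We may assume $z\le1$, $R\le1$ and $\psi\le\nu/4$, since otherwise $\Phi(\psi)\ge1$ for large $C_0$. The update does not depend on the signs of the columns, so we may also assume $\|\widehat a_{j\ell}-a_{j\ell}\|\le\sqrt2\psi$. Fix $i$ and write $a=a_{ik}$.

We have $\|\widehat b_{i\ell}\|\le1/\nu$, so $\|G\|\lesssim1$, and
\[
|a_{j\ell}^\top\widehat b_{i\ell}-\mathbf 1\{i=j\}|=|(a_{j\ell}-\widehat a_{j\ell})^\top\widehat b_{i\ell}|\le\sqrt2\psi/\nu\le1/2 .
\]
Hence the products $\xi_j=\prod_{\ell\ne k}a_{j\ell}^\top\widehat b_{i\ell}$ satisfy $\xi_i\ge2^{1-K}$ and $|\xi_j|\lesssim\psi^{K-1}$ for $j\ne i$. As $w_j/w_i\le\sqrt{\beta\kappa}$, separating the $i$-th row of $V=WA^\top G=W\diag(\xi_j)A_k^\top$ gives
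\[
V=w_i\xi_i(e_ia^\top+N),\qquad e_i^\top N=0,\qquad\|N\|\lesssim z .
\]
Since $\E\Theta$ is diagonal, \eqref{factor} yields
\[
\|e_i^\top\Theta N\|=\|e_i^\top(\Theta-\E\Theta)N\|\lesssim\eta z,\qquad
\|N^\top\Theta N\|\lesssim\|FN\|^2\lesssim z^2+\eta z .
\]
For $p=\sum_kd_k$, both $\eps_p/w_i$ and $\sigma\eps_p/w_i^2$ are $O(R)$, because $w_i^2\ge\lambda_r$. By \eqref{noise} and $\|Fe_i\|^2\le2$,
\[
\bigg\|\frac{G^\top X^\top LXG}{(w_i\xi_i)^2}-\Theta_{ii}aa^\top\bigg\|
\lesssim\eta z+\|FN\|^2+R(1+\|FN\|)+R^2\lesssim z^2+\eta z+R,
\]
where the last step uses $2R\|FN\|\le R^2+\|FN\|^2$. As $\Theta_{ii}\ge1/(2\beta)$, Lemma \ref{lem:eig}(ii) gives the result.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Take $\nu=\frac12\sqrt{1-\delta_{\max}}$ in case (i) and $\nu=\alpha$ in case (ii). Enlarge the constant of Proposition \ref{prop:step} so that $C_0\ge\max(C_2,1)$, and take $C_1\ge4C_0^{2K-1}$. By \eqref{condB}, increasing $C_1$ makes $\psi_0$ smaller than any given constant. Let $\tau_0=C_0\psi_0$ in case (i), $\tau_0=\psi_0$ in case (ii), and $\tau_{m+1}=\Phi(\tau_m)$. The initial errors are at most $\tau_0$, and \eqref{condB} gives
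\begin{equation}\label{tau1}
\tau_1\le\max\{\psi_0/4,\ C_0R\}.
\end{equation}

\smallskip\noindent\underline{\bf Step 1.}
We check that $\tau_1\le\tau_0$, and that $\sigma_{\min}\ge\nu$ for the initial estimates and for every estimate with error at most $\tau_1$.

In case (i), $T^{-1/2}\le\psi_0$ gives $T\ge T_0$. Moreover $\sqrt rR\le\psi_0$, because $d\ge r\max_kd_k$ and $\lambda_*\le\lambda_r\le w_{\max}^2$. By \eqref{condA}, $\sqrt r\psi_0\le2\nu$. So \eqref{tau1} gives $\tau_1\le\tau_0$ and $\sqrt r\tau_1\le\max\{\nu/2,C_0\psi_0\}=\nu/2$. An estimate with error at most $\tau_1$ therefore has $\sigma_{\min}\ge2\nu-\sqrt{2r}\,\tau_1\ge\nu$. The initial estimates have $\sigma_{\min}\ge2\nu-O(\psi_0)\ge\nu$ by Lemma \ref{lem:cond}.

In case (ii), $\tau_1\le\tau_0$ is immediate from \eqref{tau1}. Let $\theta=\sqrt{1-1/(4r)}$, so that $\psi_0<\theta/\sqrt r$ by \eqref{condA}. The function of $x$ in \eqref{chord} increases on $[0,\sqrt2]$. Hence a column with error at most $\psi_0$ has $x<1/\sqrt r$, and so $x\le\psi_0/\theta$. An estimate with error at most $\psi_0$ thus has $\sigma_{\min}\ge\sqrt{1-\delta_{\max}}-\sqrt r\psi_0/\theta\ge\nu$.

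\smallskip\noindent\underline{\bf Step 2.}
As $\Phi$ is nondecreasing, $\tau_m$ is nonincreasing. We apply Proposition \ref{prop:step} to the updates in order. By induction and Step 1, each matrix used in iteration $m+1$ has error at most $\tau_m$ and $\sigma_{\min}\ge\nu$, so each matrix produced has error at most $\tau_{m+1}$.

It remains to see when $\tau_m$ reaches $C_0R$. Put $x_m=\tau_m/\tau_0\le1$. While $\tau_{m+1}>C_0R$, condition \eqref{condB} gives
\[
x_{m+1}\le x_m^2/2\qquad\text{or, only if }K=2,\qquad x_{m+1}\le qx_m .
\]
Either $M_1$ steps of the first kind or, when $K=2$, $M_2$ steps of the second kind bring $x_m$ to at most $R/\psi_0$. Since $\tau_0\le C_0\psi_0$, we have $\tau_m\le C_0R$ for all $m\ge M_1+M_2$.
\end{proof}

\subsection{Technical Lemmas}

The following is the one-vector case of the $\sin\theta$ theorem of \citet{dk}.

\begin{lemma}\label{lem:eig}
Let $S$ be symmetric, with eigenvalues $\mu_j$ and orthonormal eigenvectors $v_j$. Let $\|a\|=1$ and $\lambda>0$.

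(i) If $|\mu_j-\lambda|\ge g>0$ for all $j\ne i$, then $\dist(v_i,a)\le\|Sa-\lambda a\|/g$.

(ii) We have $\dist(v_1,a)\le2\|S-\lambda aa^\top\|/\lambda$.
\end{lemma}

\begin{proof}
For (i), $\|Sa-\lambda a\|^2=\sum_j(\mu_j-\lambda)^2(v_j^\top a)^2\ge g^2\dist(v_i,a)^2$. For (ii) we may assume $\|S-\lambda aa^\top\|\le\lambda/2$. Then $\mu_j\le\lambda/2$ for $j\ge2$ by Weyl's inequality, and (i) applies.
\end{proof}

The last lemma is needed only because case (i) imposes \eqref{condA} on $\psi_{\cpca}$ without the constant $C_2$. The proof in HYZC takes $\psi_0$ to be the actual initial error. That reading is case (ii), which does not use the lemma.

\begin{lemma}\label{lem:cond}
Suppose $\psi=\psi_{\cpca}$ is below a small constant and $\sqrt r\psi\le1$. On $\Omega$, for suitable column signs, $\|\widehat A_k^{\cpca}-A_k\|\lesssim\psi$.
\end{lemma}

\begin{proof}
We continue the proof of Theorem \ref{thm:cpca}, and write $\mat_k(a_i)=a_{ik}g_i^\top$. The last step there, applied to $U_i^\top$, shows that the top right singular vector $v_i$ of $U_i$ can be chosen with $\|v_i-g_i\|\lesssim\psi$. So $g_i^\top v_i=1-O(\psi^2)$. Also $1\ge\|U_i\|\ge\widehat u_i^\top a_i=1-O(\psi^2)$. Therefore
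\begin{equation}\label{lin}
\widehat a_{ik}^{\cpca}=U_iv_i/\|U_i\|=a_{ik}+\mat_k(\widehat u_i-a_i)g_i+O(\psi^2).
\end{equation}
Write $\widehat u_i-a_i=\sum_jH_{ji}a_j+y_i$ with $A^\top y_i=0$. The columns of $H$ have norm $O(\psi)$, as $\delta$ is small. Projecting the eigenvector equation for $\widehat u_i$ off the range of $A$ gives $\|y_i\|\le\|\Psi\|/\mu_i\lesssim\psi/(r-i+1)$, because $\mu_i\ge\lambda_i/2\ge(r-i+1)\lambda_*/2$. So $\sum_i\|y_i\|^2\lesssim\psi^2$. With $\Gamma_{ji}=g_j^\top g_i$ and $\circ$ the entrywise product, \eqref{lin} becomes
\[
\|\widehat A_k^{\cpca}-A_k-A_k(H\circ\Gamma)\|\lesssim\psi+\sqrt r\psi^2\lesssim\psi .
\]
The rows of $\Gamma$ have norm at most $2$, since $|\Gamma_{ji}|\le|a_{j\ell}^\top a_{i\ell}|$ for any $\ell\ne k$. The usual Cauchy--Schwarz bound for entrywise products \citep[Chapter 5]{hj} now gives, for unit $u,v$,
\[
|u^\top(H\circ\Gamma)v|^2\le\Big(\sum_{i,j}v_i^2H_{ji}^2\Big)\Big(\sum_{i,j}u_j^2\Gamma_{ji}^2\Big)\lesssim\psi^2 .\qedhere
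\]
\end{proof}

\section{Examples for Remarks \ref{rmk:const} and \ref{rmk:iter}}\label{app:ex}

Let $K=r=2$, $d_1=d_2=3$, $h=1$, $A_1=(e_1,e_2)$ and $a_{12}^\top a_{22}=\theta\in(0,1)$. Let the factors be independent stationary Gaussian AR(1) processes with mean zero, variance one and coefficient $\phi\in(0,1/2]$. Take $w_1^2=2/\phi$ and $w_2^2=1/\phi$. Then $(\lambda_1,\lambda_2)=(2,1)$, $\delta=0$, $\delta_{\max}=\theta$ and $\beta=1/\phi$. As $T\to\infty$, $\psi_{\cpca}\to0$ uniformly in $\sigma\le1$. So \eqref{condA} and \eqref{condB} hold for HOPE when $T$ is large, whatever the value of $C_1$.

\medskip\noindent\textbf{The constant depends on $\beta$ and $\delta_{\max}$.}
Let $b$ be the first column of $A_2(A_2^\top A_2)^{-1}$, so $\|b\|^2=1/(1-\theta^2)$. Take $\sigma=1$ and $\cE_t=\zeta_t\,e_3\otimes b/\|b\|$, with $\zeta_t$ i.i.d.\ $N(0,1)$ and independent of the factors. Put $\zeta=T^{-1/2}(\zeta_t)_{t\le T}$; then $\zeta^\top LX=O_{\P}(T^{-1/2})$. Any update $\widehat a$ of $a_{11}$, with eigenvalue $\mu$, satisfies
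\[
\mu\,e_3^\top\widehat a=\frac{b^\top\widehat b_{12}}{\|b\|}\;\zeta^\top LX\vect(\widehat a\otimes\widehat b_{12}).
\]
On $\Omega$ all iterates have error at most $\tau_0\to0$. So $\mu\to2$ and, up to sign, $\widehat a\to a_{11}$ and $\widehat b_{12}\to b$, uniformly over the iterations. Since $X\vect(a_{11}\otimes b)=w_1Fe_1$, we get on $\Omega$
\[
\sqrt T\dist(\widehat a,a_{11})\ge\sqrt T|e_3^\top\widehat a|=|Z_T|+o_{\P}(1),\qquad Z_T=\tfrac12\|b\|w_1\sqrt T\zeta^\top LFe_1 .
\]
Given the factors, $Z_T$ is centered Gaussian. As $\|LFe_1\|^2\to(1+\phi^2)/2$, its variance tends to $(1+\phi^2)/\{4\phi(1-\theta^2)\}$. This is unbounded as $\phi\to0$ or $\theta\to1$, whereas $\sqrt TR=2\sqrt3$. Thus no $C_0$ that is free of $\beta$, or free of $\delta_{\max}$, can give \eqref{goal} with probability $1-2e^{-3}-o(1)$.

\medskip\noindent\textbf{The convergence can be linear when $K=2$.}
Take $\theta=\phi=1/2$ and $\cE_t=0$, so Assumption \ref{as:noise} holds for every $\sigma>0$. Let $s_1,s_2$ be the diagonal entries of $W\Theta W$ and $c$ its off-diagonal entry. Fix $T$ large. With probability at least $0.9$, $|s_i-\lambda_i|\le1/4$ and $|c|$ is positive and below a small constant. We work on this event, with $\{i,j\}=\{k,\ell\}=\{1,2\}$.

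In cPCA, $\widehat u_i=a_i\cos\omega\pm a_j\sin\omega$ with $0<|\omega|\lesssim|c|$. So $\widehat a_{i2}^{\cpca}$ is the top eigenvector of $a_{i2}a_{i2}^\top\cos^2\omega+a_{j2}a_{j2}^\top\sin^2\omega$. It is proportional to $a_{i2}+xa_{j2}$ with $|x|\lesssim c^2$, and $x\ne0$ because $\theta\ne0$.

Suppose now that $\widehat a_{j\ell}\propto a_{j\ell}+xa_{i\ell}$ with $0<|x|\lesssim c^2$. Then $a_{j\ell}^\top\widehat b_{i\ell}=-x\,a_{i\ell}^\top\widehat b_{i\ell}$. With $a=a_{ik}$ and $a'=a_{jk}$, the matrix that updates $\widehat a_{ik}$ is a positive multiple of
\[
s_iaa^\top-cx(aa'^\top+a'a^\top)+s_jx^2a'a'^\top=s_i\Big(a-\frac{cx}{s_i}a'\Big)\Big(a-\frac{cx}{s_i}a'\Big)^\top+O(x^2).
\]
By Lemma \ref{lem:eig}(ii), the update is proportional to $a+x'a'$ with $x'=-cx/s_i+O(x^2)$. Hence $|cx|/4\le|x'|\le|x|$. By induction, the error after $m$ iterations is at least $c'(|c|/4)^{2m}$ for a random $c'>0$.

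Neither $c$ nor $c'$ depends on $\sigma$. As $\sigma\to0$, $R$ is of order $\sigma$ and $\psi_{\cpca}$ stays bounded. So the probability of reaching error $C_0R$ within $O(\log\log(\psi_{\cpca}/R))$ iterations has limit superior at most $0.1$. For large $T$ this is below the probability asserted in HYZC.

\end{document}
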